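# The price of coexistence in controlled Moran networks and emergence of rotating strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing species in a finite population can be kept from extinction at a finite control cost per unit time. We ask what this cost becomes for several species and a large population size $N$, and which species the optimal controller leaves in the majority. For Moran networks with a strict competitive hierarchy, we answer both questions for a broad class of $f$-divergence costs. With the Kullback–Leibler (KL) cost and constant, distinct fitnesses, the majority goes to a species of median fitness. For generic networks with the KL cost, a deterministic scheduling problem gives the cost of coexistence over any fixed multiple of $\log N$. The same problem gives the cost of permanent coexistence when the strongly connected components of the dominance graph have at most four species. We solve it in closed form when they have at most three. For an open set of four-species networks with the KL cost, every fixed composition is suboptimal, and the optimally controlled population rotates its majority species with a period proportional to $\log N$.

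## I. INTRODUCTION

Populations of competing strains, alleles or species lose diversity through selection and demographic noise. Preventing this loss is a common goal in conservation, in the design of microbial consortia and in cell culture. Competition may be hierarchical or cyclic [2], and Moran-type reaction networks describe both cases [3].

Horiguchi and Kobayashi [1] formulated the optimal control of reaction networks with $f$-divergence costs. For the two-species Moran process, they found that a finite cost rate $\beta_c$ suffices to prevent extinction. With more species, the controller must also decide which species to make abundant, and this choice changes the selection acting on all the others. It is not clear how the price $\beta_c$ depends on the network, or even whether a fixed choice is best.

Standard small-noise theory does not settle these questions. The cheapest controls act on species with only a few individuals, where a diffusion approximation is inadequate. Cyclic competition creates heteroclinic cycles on the absorbing boundary itself. Moreover, a general $f$-divergence does not lead to a linear eigenvalue problem.

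In this work, we first determine the large-population price of a strict hierarchy for general costs. For the KL cost and generic networks, we then show that control on the time scale $\log N$ reduces to deciding when each rare species is held and when it is released. When every strongly connected component of the dominance graph has at most three species, the limiting price is attained by one of three strategies: a single resident, a balanced rock–paper–scissors mixture, or a periodic rotation. Rotation can be strictly cheapest, although neither the rates nor the objective depend on time.

The proofs are in Appendices A–D, and Appendix E compares the results with earlier work.

## II. OPTIMAL CONTROL OF COEXISTENCE

### A. Moran networks

Consider $N$ individuals of $d\ge2$ species, with numbers $n_i$ and frequencies $x=n/N$ in the simplex $\Delta$. For each ordered pair $r=(i,j)$ with $i\ne j$, the reaction
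$$X_i+X_j\longrightarrow 2X_i$$
occurs at rate $k_rh_r(n)$, where $h_r(n)=n_in_j/N$. It moves the state to $n^r=n+e_i-e_j$. The generator is
$$\mathcal L_kg=\sum_rk_rh_r\nabla_rg,\qquad \nabla_rg(n)=g(n^r)-g(n).$$
Let $\mathcal N_{\rm non}$ be the set of states in which every species is present, and let $T_{\rm exit}$ be the exit time from it.

The uncontrolled coefficients $k^0_{ij}>0$ do not depend on $N$. We write $\mathbb P_n$ for the uncontrolled law started at $n$. The per-capita growth rate of species $i$ is $(Ax)_i$, where
$$A_{ij}=k^0_{ij}-k^0_{ji},\qquad A_{ii}=0.$$

We assume throughout that $A_{ij}\neq0$ for $i\ne j$, and say that $i$ *beats* $j$ if $A_{ij}>0$. The strongly connected components of this dominance graph are called *groups*. They are totally ordered, with every member of a higher group beating every member of a lower one. No group has size two, and a group of size three is a rock–paper–scissors cycle. The network is a *hierarchy* if all groups are singletons.

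### B. The price of coexistence

Following [1], the instantaneous control cost is
$$C(n,k)=\sum_rk^0_rh_r(n)\,f_r(k_r/k^0_r).\tag{1}$$
We assume that each $f_r:[0,\infty)\to[0,\infty)$ is continuous and convex, with
$$f_r(1)=0,\qquad \lim_{z\to\infty}f_r(z)/z=\infty,\qquad f_r(z)\ge c(z-1)^2\ \text{ near }z=1\tag{2}$$
for some $c>0$. This covers the KL cost $f(z)=z\log z-z+1$, the quadratic cost $f(z)=(z-1)^2/2$, and their versions with finite positive weights.

A *stationary control* is a feedback $k(n)$ together with an invariant law $\pi$ supported in $\mathcal N_{\rm non}$. The price of coexistence is the infimum
$$\beta_c=\inf_{(k,\pi)}\mathbb E_\pi\,C(n,k(n)).\tag{3}$$
It is bounded in $N$, because one can switch off all reactions in a state where $d-1$ species have one individual each.

We recall two facts about the KL cost [1]. First, the expected cost over a time interval equals the KL divergence of the controlled path law from the uncontrolled law with the same initial distribution. Hence the least cost of guaranteeing coexistence up to time $T$, from the best initial state, is
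$$\mathcal E(T)=-\log\max_n\mathbb P_n(T_{\rm exit}>T).\tag{4}$$

Second, let $Z\ge0$ vanish outside $\mathcal N_{\rm non}$. Every control that keeps the state in $\{Z>0\}$ satisfies Fenchel's inequality
$$C\ge\mathcal L_k\log Z-\frac{\mathcal L_{k^0}Z}{Z},\quad\text{with equality exactly for}\quad k_r=k_r^0\frac{Z(n^r)}{Z(n)}.\tag{5}$$
Take $Z$ to be the Perron eigenfunction of the generator killed at $T_{\rm exit}$. Averaging (5) shows that $\mathcal L_{k^0}Z=-\beta_cZ$ and that the optimal stationary control is unique. Thus (3) agrees with the critical value of [1]. The eigenvalue equation also gives, for $n\in\mathcal N_{\rm non}$,
$$\mathcal E(T)\le\beta_cT\le-\log\mathbb P_n(n(T)=n).\tag{6}$$

### C. Controlling a competitive hierarchy

While species $j$ fills the population, a rare species $i$ behaves as a linear birth–death process with per-capita rates $k^0_{ij}$ and $k^0_{ji}$. Suppose that it is held at size $l$ with probability proportional to $m_l/l$. The controlled fluxes between $l$ and $l+1$ must then balance. This leads to the definitions
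$$\Phi_{ij}(u,v)=\min_{J\ge0}\big[uf_{ij}(J/u)+vf_{ji}(J/v)\big],$$
$$\Lambda_{ij}=\inf_m\frac{\sum_{l\ge0}\Phi_{ij}(k^0_{ij}m_l,\;k^0_{ji}m_{l+1})}{\sum_{l\ge1}m_l/l}.\tag{7}$$
The infimum is over nonnegative sequences with $m_0=0$ and a finite, positive denominator. The expression $0f(J/0)$ means $0$ if $J=0$ and $\infty$ otherwise.

**Theorem 1.** *For a hierarchy and any cost satisfying (2),*
$$\lim_{N\to\infty}\beta_c=\min_j\sum_{i\ne j}\Lambda_{ij}.\tag{8}$$
*Under any stationary controls of cost $\beta_c+o(1)$, the most abundant species is a minimizing $j$ with probability tending to one, and the total number of other individuals is tight. For the KL cost, $\Lambda_{ij}=|A_{ij}|$.*

The proof is in Appendix A. With the KL cost, restraining a species with a given advantage costs exactly as much as sustaining one with the same disadvantage.

In the classical Moran process, $k^0_{ij}=w_i$ is the fitness of species $i$. For distinct fitnesses and the KL cost, (8) becomes
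$$\lim_{N\to\infty}\beta_c=\min_j\sum_i|w_i-w_j|.$$
The optimal controller therefore gives almost the whole population to a species of **median fitness**.

For two species, the KL cost lies exactly on a tie. Conjugation by the weights $\prod_i n_i^{-1}$ turns the killed generator into the transpose of the killed generator with coefficients $k^0_{ji}$. The optimal law $\pi$, being the product of the left and right Perron vectors, is the same for these two networks. For $d=2$ they differ only by a relabeling, so $\pi(n_1,n_2)=\pi(n_2,n_1)$. Each species holds the majority equally often, however strong selection is.

Other costs can break this tie. Take the quadratic cost with $k^0_{12}=\gamma\ge7$ and $k^0_{21}=1$. Then
$$\Phi(u,v)=\frac{(u-v)^2}{2(u+v)}\ge\frac{u-3v}2.$$
Applying the inequality to the terms $l\geq 1$ of (7) gives $\Lambda_{12}\ge(\gamma+1)/2$. The choice $(m_1,m_2)=(1,1/\gamma)$ gives $\Lambda_{21}<(\gamma+1)/2$. In this case the fitter species holds the majority with probability tending to one.

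### D. Reduction to a scheduling problem

From now on we use the KL cost. A species needs a time of order $L=\log N$ to grow from one individual to $N$ individuals, so we rescale as follows:
$$y^N_i(s)=\frac{\log n_i(sL)}{L},\qquad \theta^N(s)=\int_0^sx(s'L)\,ds'.$$

A *schedule* on $[0,\tau]$ is a pair of Lipschitz paths $(y,\theta)$ with $y\in[0,1]^d$, $\theta(0)=0$ and $\dot\theta\in\Delta$, such that almost everywhere
$$\dot\theta_i=0\ \text{ if }y_i<1,\qquad \dot y_i=(A\dot\theta)_i\ \text{ if }y_i>0.\tag{9}$$
Only species at the top, $y_i=1$, shape the environment. Only species on the floor, $y_i=0$, can be controlled. The cost of a schedule is
$$I=\int_0^\tau\sum_{i:\,y_i=0}|(A\dot\theta)_i|\,ds=\int_0^\tau\|\dot y-A\dot\theta\|_1\,ds.\tag{10}$$
Let $W(\tau)$ be the infimum of $I$ over all schedules on $[0,\tau]$. Since $W$ is nonnegative and superadditive, we can define
$$\beta_*=\lim_{\tau\to\infty}W(\tau)/\tau=\sup_\tau W(\tau)/\tau.$$

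For each nonempty set $S$ of species, the minimax theorem gives a vector $p\in\Delta$ supported in $S$ with $(Ap)_i\le0$ for all $i\in S$. We call the network *nondegenerate* if this vector, denoted $p^S$, is unique for every $S$. This holds for almost every $A$ (Appendix B), and for every network whose groups have at most three species (Appendix D).

**Theorem 2.** *Consider a nondegenerate network with the KL cost.*

*(i) For every $\tau>0$, $\mathcal E(\tau\log N)/\log N\to W(\tau)$. Consequently, $\liminf\beta_c\ge\beta_*$.*

*(ii) If every group has at most four species, then $\beta_c\to\beta_*$.*

The natural competitors of a schedule are controls that hold the composition fixed. Call $p\in\Delta$ a *rest point* if $p_i(Ap)_i=0$ for all $i$.

**Proposition 3.** *For the KL cost, the least limiting cost of stationary controls under which $x\to p$ in probability is $\|Ap\|_1$ if $p$ is a rest point, and infinite otherwise.*

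Theorem 2 is proved in Appendices B and D, and Proposition 3 in Appendix C.

### E. Controlling cyclic competition

Suppose that every group has at most three species. The number of groups is arbitrary. There are three natural strategies.

*A single resident.* Species $j$ stays at the top and all others stay on the floor. The cost rate is
$$c_j=\sum_i|A_{ij}|.$$

*A mixture.* A three-species group $\Gamma$ stays at its equilibrium $p^\Gamma$. The cost rate is $\|Ap^\Gamma\|_1$.

*A rotation.* The members of a three-species group $\Gamma$ are resident in turn, and all species outside $\Gamma$ stay on the floor. Species $j$ is resident for the rescaled time
$$t_j=\frac1{\min_{i\in\Gamma\setminus\{j\}}|A_{ij}|}.$$
During this time its predecessor sinks to the floor. Its successor is released from the floor so as to reach the top just as the time ends. Each of the six free passages in a period saves one unit of cost.

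**Theorem 4.** *For the KL cost, if every group has at most three species, then*
$$\lim_{N\to\infty}\beta_c=\min\left\{\min_jc_j,\ \ \min_\Gamma\|Ap^\Gamma\|_1,\ \ \min_\Gamma\frac{\sum_{j\in\Gamma}c_jt_j-6}{\sum_{j\in\Gamma}t_j}\right\},\tag{11}$$
*where $\Gamma$ ranges over the three-species groups.*

*Suppose in addition that one candidate in (11) is strictly cheaper than all the others, and that it is a single resident or a rotation. Then, under the optimal stationary control, $y^N$ converges in law, uniformly on compact intervals, to that schedule. In the case of a rotation, its phase is uniformly distributed.*

The proof is in Appendix D. As an example, take a rock–paper–scissors group and a fourth species that loses to all three:
$$A_{21}=A_{13}=1,\quad A_{32}=2,\qquad A_{14}=g>0,\quad A_{24}=A_{34}=1.$$
Here $(c_1,\dots,c_4)=(g+2,4,4,g+2)$, $p^\Gamma=(\tfrac12,\tfrac14,\tfrac14,0)$ and $t_1=t_2=t_3=1$. Theorem 4 gives three regimes.

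| Range of $g$ | $\lim\beta_c$ | Cheapest strategy |
|---|---|---|
| $0<g<5$ | $(g+1)/2$ | mixture |
| $5<g<8$ | $(g+4)/3$ | rotation |
| $g>8$ | $4$ | resident 2 or 3 |

The only rest points are the vertices and $p^\Gamma$. By Proposition 3, rotation is strictly cheaper than every fixed composition when $5<g<8$. The optimally controlled population then cycles through the majorities $1,2,3$ with asymptotic period $3\log N$. The inequalities are strict, so rotation remains optimal on an open set of rate coefficients.

The mechanism is that species 1 is the main threat to species 4. Its share is one half in the mixture and only one third in the rotation. Keeping it rare permanently would protect species 4 better still, but would forfeit the savings from the free passages.

## III. DISCUSSION

In a hierarchy, the large-population price of coexistence is a sum of prices for holding individual species rare. With cycles and the KL cost, the controller can also let rare species rise and fall at no cost. The resulting rotation is a temporal counterpart of the ON and OFF modes observed in [1].

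Two questions remain open. First, for groups of five or more species, Theorem 2 determines the cost on every horizon $\tau\log N$, but we have not proved that $\beta_c\to\beta_*$. Our argument closes a schedule through a state in which all species but one have a single individual, which erases accumulated errors. We do not know whether near-optimal schedules in larger groups can always be closed in this way or replaced by a rest point.

Second, our results on cycles use the KL cost. For other costs, Theorem 1 suggests replacing $|A_{ij}|$ by $\Lambda_{ij}$ in the price of holding a species. A complete theory would also need that price in the presence of an oscillating mixture.

## APPENDIX A: DERIVATION OF THE PRICE FOR HIERARCHIES

### 1. Upper bound

Finitely supported sequences suffice in (7). Indeed, cutting $m$ after index $K$ adds at most $k^0_{ij}m_Kf_{ij}(0)$ to the numerator, and $\liminf m_K=0$.

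Fix $j$. For each $i\ne j$, choose a nearly optimal finitely supported $m^i$, with minimizing fluxes $J^i_l$. When $n_i=l$, use $k_{ij}=J^i_l/m^i_l$ and $k_{ji}=J^i_{l-1}/m^i_l$. Switch off all reactions not involving $j$, which costs $O(1/N)$. The law
$$\pi(n)\propto x_j^{-1}\prod_{i\ne j}m^i_{n_i}/n_i$$
satisfies detailed balance, and its cost converges to the sum of the ratios in (7).

### 2. Lower bound

Take stationary controls of bounded cost, and write $\mathbb E$ for $\mathbb E_\pi$. By (2), the Legendre transforms satisfy $f_r^*(v)\le v+O(v^2)$ near zero. Moreover,
$$\mathcal L_kg\le C+\sum_rk^0_rh_rf_r^*(\nabla_rg),\qquad \mathbb E\mathcal L_kg=0.$$
Applying these relations to $\pm g/\sqrt\eta$ for small $\eta$ gives
$$\max_r|\nabla_rg|+\sum_rh_r(\nabla_rg)^2=O(\eta)\quad\Longrightarrow\quad\mathbb E\mathcal L_{k^0}g=O(\sqrt\eta).\tag{A1}$$

**Concentration at the vertices.** Order the species so that $A_{ij}>0$ for $i<j$. For $g=\sum_iix_i$,
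$$\mathcal L_{k^0}g=-\sum_{i<j}(j-i)A_{ij}x_ix_j.$$
Thus (A1) yields
$$\mathbb E\,x_ix_j=O(N^{-1/2})\qquad(i\ne j).\tag{A2}$$
Pass to a subsequence along which the cost, all $\mathbb Ex_j$ and all $\mathbb E[x_j;n_i=l]$ converge. Fix $i\neq j$, and denote the last two limits by $\alpha_j$ and $q_l$.

**Tightness of the rare species.** For $g=x_j\log\max(n_i,K)$ and large $N$, (A1) applies with $\eta=1/K$. Direct expansion gives
$$\mathcal L_{k^0}g=A_{ij}x_j1_{\{n_i>K\}}+O\big(x_j1_{\{n_i=K\}}+K^{-1}+x_j(1-x_j)\log N\big).$$
Using (A2), we obtain
$$|A_{ij}|\Big(\alpha_j-\sum_{l\le K}q_l\Big)=O(q_K+K^{-1/2}).$$
Letting $K\to\infty$ shows that $\sum_lq_l=\alpha_j$.

**Balance of fluxes.** Let $\chi=1_{\{x_j>1/2\}}$, so that $\mathbb E|x_j-\chi|\to0$ by (A2). Set
$$J_l^+=\mathbb E[k_{ij}h_{ij}\chi;\,n_i=l],\qquad J_l^-=\mathbb E[k_{ji}h_{ji}\chi;\,n_i=l+1].$$
Expand the identity $\mathbb E\mathcal L_k(x_j1_{\{n_i\le l\}})=0$. It bounds $|J^+_l-J^-_l|$ by finitely many terms $\mathbb E[k_r\omega]$, where $\omega$ is one of the following:

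- $h_r/N$, arising from a jump of $x_j$;
- $h_rx_j1_{\{n_i\le l+1\}}$, for a reaction between $i$ and a third species;
- $h_r|x_j-\chi|1_{\{n_i\le l+1\}}$, for a reaction between $i$ and $j$.

In each case $0\le\omega\le h_r$ and $\mathbb E\omega\to0$. By (2), for every $\epsilon>0$ there is $M_\epsilon$ with $k_r\le M_\epsilon+\epsilon k^0_rf_r(k_r/k_r^0)$. Hence $\mathbb E[k_r\omega]\to0$, and $J_l^+-J_l^-\to0$.

Now consider the cost of reaction $(i,j)$ on $\{\chi=1,n_i=l\}$, plus that of $(j,i)$ on $\{\chi=1,n_i=l+1\}$. By Jensen's inequality and lower semicontinuity of $(u,J)\mapsto uf(J/u)$, its lower limit is at least
$$\Phi_{ij}\big(k^0_{ij}lq_l,\;k^0_{ji}(l+1)q_{l+1}\big).$$
No reaction in any state is counted twice as $i,j,l$ vary. Taking $m_l=lq_l$ in (7), the limiting cost is therefore at least $\sum_j\alpha_j\sum_{i\ne j}\Lambda_{ij}$.

Since $\sum_j\alpha_j=1$, this proves (8). For asymptotically optimal controls, it also forces $\alpha_j=0$ unless $j$ is a minimizer. Tightness follows from $\sum_lq_l=\alpha_j$.

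### 3. The KL value

For the KL cost, $\Phi(u,v)=(\sqrt u-\sqrt v)^2$. With birth rate $\lambda$ and death rate $\mu$, the numerator in (7) for finitely supported $m$ is
$$(\lambda+\mu)\sum_lm_l-2\sqrt{\lambda\mu}\sum_l\sqrt{m_lm_{l+1}}.\tag{A3}$$
This is symmetric in the two rates, so assume $\lambda\le\mu$. The inequality
$$2\sqrt{\lambda\mu\,m_lm_{l+1}}\le\frac{l+1}{l}\lambda m_l+\frac l{l+1}\mu m_{l+1}$$
bounds (A3) below by $(\mu-\lambda)\sum_lm_l/l$. For $\lambda<\mu$, equality holds at $m_l=l^2(\lambda/\mu)^l$. For $\lambda=\mu$, the ratio tends to zero along $m_l=1_{\{1\le l\le K\}}$. Thus the infimum is $|\lambda-\mu|$, which completes the proof of Theorem 1. ∎

## APPENDIX B: THE LOGARITHMIC SCALING LIMIT

Throughout this appendix, $\kappa=\max k^0_{ij}$.

### 1. Uniqueness of the free motion

A network is nondegenerate if all principal minors of $A$ of even order are nonzero, which holds for almost every $A$. To see this, let $p,p'$ be two candidates for $p^S$, and let $S_0$ be the support of $p+p'$. Since $(p+p')\cdot A(p+p')=0$, both lie in the kernel of the principal submatrix on $S_0$. That kernel has dimension at most one, so $p=p'$.

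Call a Lipschitz path $\theta$ *free from $y^0$* if $\theta(0)=0$, $\dot\theta\in\Delta$, $y^0+A\theta\le1$, and $\dot\theta_i=0$ almost everywhere on $\{(y^0+A\theta)_i<1\}$.

On an interval of length $\delta<1/(2\kappa)$, the component $\theta$ of a schedule is free from its initial point. Indeed, a species that touches the floor has both $y_i$ and $(y^0+A\theta)_i$ at most $2\kappa\delta$. For all other species these two quantities agree.

**Lemma 5.** *In a nondegenerate network, there is at most one free path from a given point. If $S$ is the set of species at the top at time $s$, then $\dot\theta=p^S$ just after $s$.*

*Proof.* For small $t>0$, the vector $p=(\theta(s+t)-\theta(s))/t$ lies in $\Delta$ and is supported in $S$. The constraint at the top gives $(Ap)_i\le0$ for $i\in S$. Hence $p=p^S$, and two free paths cannot separate. ∎

### 2. Estimates over one short step

Fix a small $\delta>0$ and put $T=\delta L$. Start the uncontrolled process anywhere in $\mathcal N_{\rm non}$, and let $\xi$ solve $\dot\xi_i=\xi_i(A\xi)_i$ with $\xi(0)=x(0)$. Call species $i$ *low* if $n_i(0)\le N^{3\kappa\delta}$, and *high* otherwise. Set
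$$D_i(t)=\log\frac{n_i(t)}{n_i(0)}-\int_0^t(Ax)_i\,dt'.$$
Let $G$ be the event that, throughout $[0,T]$,

- (a) $\|x-\xi\|_1\le N^{-1/3}$;
- (b) $|D_i|\le1$ for every high species;
- (c) $n_i\le N^{5\kappa\delta}$ for every low species.

**Lemma 6.** *For sufficiently small $\delta$, uniformly in the initial state, $\mathbb P(G^c)$ decays faster than every power of $N$. For large $N$, the low species can be coupled to independent linear birth–death processes $Z_i$ with rates*
$$\lambda_i(t)=\sum_{j\ne i}k^0_{ij}\xi_j(t),\qquad\mu_i(t)=\sum_{j\ne i}k^0_{ji}\xi_j(t),$$
*so that they agree on $[0,T]$ with probability at least $1-N^{-1/4}$.*

*Proof.* We use Bernstein's inequality [4]. A martingale started at zero, with jumps at most $a$ and predictable quadratic variation at most $v$, reaches absolute value $z$ with probability at most $2\exp[-z^2/(2v+2az)]$.

The martingale part of $x$ has $a=O(1/N)$ and $v=O(L/N)$. It stays below $N^{-2/5}$ outside an event of the required probability. Gronwall's inequality multiplies this bound by $N^{O(\delta)}$, which gives (a).

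For a high species, stop when $n_i<N^{\kappa\delta}$. Until then, $D_i$ has drift and jumps $O(N^{-\kappa\delta})$, and predictable quadratic variation $O(LN^{-\kappa\delta})$. Thus $|D_i|\le1$ up to the stopping time, with the required probability. This bound implies $n_i\ge N^{2\kappa\delta}/e$, so the stop does not occur.

A low species is dominated by a Yule process of rate $\kappa$. Each of its at most $N^{3\kappa\delta}$ families has a geometric final size of mean $N^{\kappa\delta}$. A union bound on the event that a family exceeds $N^{2\kappa\delta}$ gives (c).

Finally, couple the births and deaths of each low species to those of $Z_i$ at the smaller of the two rates. While (a) and (c) hold and the processes agree, unmatched jumps and reactions between two low species have total rate $O(N^{5\kappa\delta-1/3}+N^{10\kappa\delta-1})$. Integrating over $[0,T]$ proves the last claim. ∎

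For one low species, write $z=n_i(0)$ and $R(t)=\int_0^t(A\xi)_i\,dt'$. By Kendall's formula [5], each initial family survives to time $T$ with probability $q$, where
$$1/q=1+\int_0^T\mu_ie^{-R}\,dt.$$
Given survival, its size is geometric on $\{1,2,\dots\}$ with mean $M=e^{R(T)}/q$. Since $(e^{-R})'\le\mu_ie^{-R}$ and $\mu_i\le\kappa$,
$$\frac{e^{\min R}}{1+\kappa T}\le q\le e^{\min R}.\tag{B1}$$

The reciprocal of such a geometric variable has mean at most $(1+\log M)/M$. The number $J$ of surviving families satisfies $\mathbb E[1/J;J\ge1]\le2/(zq)$. The inequality between arithmetic and harmonic means therefore gives
$$\mathbb E\Big[\frac{ze^{R(T)}}{Z_i(T)};\,Z_i(T)>0\Big]\le2(1+\log M)=O(L).$$
We also have $\mathbb EZ_i(T)=ze^{R(T)}$. Combine these two bounds using $e^{|u|}\le e^u+e^{-u}$, independence, and properties (a) and (b). On $G\cap\{T_{\rm exit}>T\}$ we always have $\|D(T)\|_1\le d+6d\kappa\delta L$, so a failed coupling contributes $o(1)$ for small $\delta$. We conclude that
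$$\mathbb E\big[e^{\|D(T)\|_1};\,G,\ T_{\rm exit}>T\big]=O(L^d).\tag{B2}$$

### 3. Controlled paths converge to schedules

**Lemma 7.** *Let $Q_N$ be path laws on $[0,\tau L]$ under which all species survive. Suppose that their KL divergences $H_N$ from the uncontrolled laws with the same initial distributions are $O(L)$. Then $(y^N,\theta^N)$ is tight. Along any convergent subsequence, the limit is a random schedule with $\mathbb EI\le\liminf H_N/L$.*

*Proof.* Divide $[0,\tau]$ into $K$ steps of small length $\delta$. Let $G_K$ be the event that $G$ holds on every step. The entropy inequality
$$Q_N(E)\le\frac{H_N+\log2}{\log(1/\mathbb P(E))}$$
and Lemma 6 give $Q_N(G_K)\to1$.

On $G_K$, each $y^N_i$ oscillates by at most $5\kappa\delta$ in each step, for large $N$. As $K$ can be arbitrarily large, the paths are tight and their limits are Lipschitz. The first condition in (9) follows from $\dot\theta^N_i=N^{y_i^N-1}$. By (b), the limit of $y_i^N-(A\theta^N)_i$ is constant on every step that starts with $y_i>3\kappa\delta$. Letting $K\to\infty$ gives the second condition.

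Let $F$ be the sum of $\|D(T)\|_1$ over the $K$ steps, multiplied by $1_{G_K}$. The variational inequality for KL divergence, the Markov property and (B2) give
$$\mathbb E_{Q_N}F\le H_N+\log\mathbb E[e^F;T_{\rm exit}>\tau L]\le H_N+O(K\log L).$$
On $G_K$, the quantity $F/L$ is the variation of $y^N-A\theta^N$ along the grid. Let $N\to\infty$, and then let $K\to\infty$ through powers of two. The grid variation increases to (10). ∎

### 4. Schedules can be realized

**Lemma 8.** *In a nondegenerate network, every schedule on $[0,\tau]$ satisfies $\limsup\mathcal E(\tau L)/L\le I$. If moreover $y(0)=y(\tau)=e_j$, then $\limsup\beta_c\le I/\tau$.*

*Proof.* Let $U_\epsilon(y)$ be the set of $n\in\mathcal N_{\rm non}$ such that $|\log n_i/L-y_i|\le\epsilon$ for all $i$, and $n_i=1$ whenever $y_i=0$.

**One step.** Consider a schedule on a short interval $[0,\delta]$. Call it *regular* if
$$y_i(0)+\min_s(A\theta(s))_i\ne0\quad\text{whenever }y_i(0)>0.$$
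For a regular schedule and initial states in $U_{o(1)}(y(0))$, we claim that
$$\mathbb P\big(n(\delta L)\in U_\epsilon(y(\delta))\big)\ge N^{-I-o(1)}\quad\text{for every }\epsilon>0.\tag{B3}$$

We have $\log(N\xi_i(t))=\log n_i(0)+\int_0^t(A\xi)_i\,dt'$. Thus every limit point of $s\mapsto L^{-1}\int_0^{sL}\xi\,dt$ is free from $y(0)$, and equals $\theta$ by Lemma 5. On $G$, the high species therefore end within the required range.

For a low species $i$, put $\rho=(A\theta)_i$ and $\rho_*=\min\rho$. By (B1),
$$q=N^{\rho_*+o(1)},\qquad M=N^{\rho(\delta)-\rho_*+o(1)}.$$
If $y_i(0)+\rho_*>0$, then $y_i=y_i(0)+\rho$ throughout the step. The variance of $Z_i(T)$ divided by its squared mean is at most $2/(zq)\to0$. Thus $Z_i(T)$ ends within range with probability tending to one.

Otherwise $y_i$ touches the floor. Regularity gives $z=1$ or $zq\to0$. In either case, exactly one family survives with probability $N^{y_i(0)+\rho_*+o(1)}$.

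Comparing with the last zero of $y_i$ shows that $y_i(\delta)\le\rho(\delta)-\rho_*$. Hence
$$b=\lfloor\min(M,N^{y_i(\delta)})\rfloor=N^{y_i(\delta)+o(1)},$$
and $b=1$ if $y_i(\delta)=0$. The surviving family has size in $[b,2b)$ with probability at least $b/(16M)$. The species thus ends within range with probability at least $N^{-E_i-o(1)}$, where
$$E_i=[-y_i(0)-\rho_*]+[\rho(\delta)-\rho_*-y_i(\delta)].$$

At any time when $y_i>0$, the value of $\rho$ exceeds its value at the nearest zero of $y_i$. So $\rho_*$ is attained at a time $s_*$ with $y_i(s_*)=0$. The two brackets in $E_i$ are the absolute increments of $y_i-\rho$ on $[0,s_*]$ and $[s_*,\delta]$. Therefore $\sum_iE_i\le I$.

The $Z_i$ are independent, and $I\le d\kappa\delta<1/4$ for small $\delta$. The exceptional probabilities in Lemma 6 are then negligible, which proves (B3).

**Concatenation.** The bound (B3) holds for every sequence of initial states in $U_{o(1)}(y(0))$. Hence, for each $\epsilon>0$, there is $\epsilon'>0$ such that the probability is at least $N^{-I-\epsilon}$ uniformly over $U_{\epsilon'}(y(0))$, for large $N$. Choosing these tolerances backward, the Markov property extends (B3) to any finite concatenation of regular steps.

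**Removing regularity.** For an arbitrary schedule and small $a>0$, define
$$y^a(s)=\frac{(y((1-a)s)-a)_+}{1-a},\qquad\theta^a(s)=\frac{\theta((1-a)s)}{1-a}.$$
This is a schedule on $[0,\tau/(1-a)]$. Its cost is
$$\frac1{1-a}\int_0^\tau\sum_{i:\,y_i\le a}|(A\dot\theta)_i|\,ds,$$
which tends to $I$ as $a\to0$. Fix a fine grid $(s_\nu)$ in the original time. The corresponding steps of the new schedule are regular unless $a$ is one of the finitely many numbers
$$y_i(s_\nu)+\min_{s_\nu\le s\le s_{\nu+1}}\big(A(\theta(s)-\theta(s_\nu))\big)_i.$$
Letting $a\to0$ proves the first assertion.

If $y(0)=y(\tau)=e_j$, then $y^a$ has the same endpoints, and $U_\epsilon(e_j)$ is a single state. The second inequality in (6) proves the second assertion. ∎

To obtain Theorem 2(i), apply Lemma 7 to the process conditioned on survival from the best initial state. Its divergence is $\mathcal E(\tau L)$, so $\liminf\mathcal E(\tau L)/L\ge W(\tau)$. Lemma 8 gives the matching upper bound. The first inequality in (6) then gives $\liminf\beta_c\ge\beta_*$. ∎

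## APPENDIX C: THE COST OF A FIXED COMPOSITION

**Lower bound.** Suppose that $x\to p$ under stationary controls of bounded cost. Lemma 7 gives a stationary limiting schedule with $\dot\theta=p$. Each $y_i$ is monotone and stationary, hence constant. If $(Ap)_i\neq0$, then (9) forces $y_i=0$ and $p_i=0$. Thus $p$ is a rest point, and the limiting cost is at least $\|Ap\|_1$.

**Upper bound.** Let $p$ be a rest point with support $S$. For $i\notin S$, consider the linear birth–death process with rates $\lambda=\sum_jk^0_{ij}p_j$ and $\mu=\sum_jk^0_{ji}p_j$, killed outside $\{1,\dots,K\}$. Let $z_i$ be its Perron eigenfunction, extended by zero, with eigenvalue $-\Lambda_{i,K}$.

The substitution $m_l=(\lambda/\mu)^lz(l)^2$ turns the Rayleigh quotient of this process into the KL ratio of Appendix A3. Hence $\Lambda_{i,K}\to|(Ap)_i|$ as $K\to\infty$.

For small $\epsilon>0$, set
$$g=\epsilon-\sum_{i\in S}p_i\log(p_i/x_i),\qquad z=\prod_{i\notin S}z_i(n_i),\qquad Z=g_+^2\,z.$$
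On $\{Z>0\}$, Pinsker's inequality gives $\|x-p\|_1\le\sqrt{2\epsilon}$. Consequently,
$$\mathcal L_{k^0}z/z\ge-\sum_{i\notin S}\Lambda_{i,K}-O_K(\sqrt\epsilon+1/N).$$
We also have
$$\mathcal L_{k^0}Z=g^2\mathcal L_{k^0}z+\sum_rk^0_rh_rz(n^r)\nabla_r(g_+^2),\qquad \nabla_r(g_+^2)\ge2g\nabla_rg+(\nabla_rg)_+^2.\tag{C1}$$

Reactions involving a species outside $S$ have total rate $O(1)$ and change $g$ by $O(1/N)$. Reactions within $S$ leave $z$ unchanged, and their contribution to the drift of $g$ is
$$\sum_{i,j\in S}p_iA_{ij}x_j+O(1/N)=O(1/N).$$
If $g\le\epsilon/2$, then some $i\in S$ has $p_i/x_i\ge e^{\epsilon/2}$, and some $j\in S$ has $p_j/x_j\le1+O(1/N)$. Reaction $(i,j)$ then has rate of order $N$ and raises $g$ by order $1/N$.

For constants $c,c'>0$ depending on $K$ and $\epsilon$, the sum in (C1) is therefore at least
$$\frac zN\big(c\,1_{\{g\le\epsilon/2\}}-c'g\big)\ge-O(1/N)\,Z.$$
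The control in (5) confines the state to $\{Z>0\}$, and its stationary cost is $-\mathbb E[\mathcal L_{k^0}Z/Z]$. Let $N\to\infty$, then $\epsilon\to0$, and then $K\to\infty$. A diagonal choice gives controls with $x\to p$ and limiting cost at most $\|Ap\|_1$. ∎

## APPENDIX D: SOLUTION OF THE SCHEDULING PROBLEM

In this appendix, $O(1)$ denotes a bound depending only on $A$.

### 1. Reduction to one group

Any candidate $p$ for $p^S$ is supported in the highest group that meets $S$. To see this, write $p=p'+p''$, where $p'$ is the part in that group. If $p''\ne0$, then $(Ap'')_i>0$ throughout the group. This contradicts $(Ap)_i\le0$ on $S$: directly if $p'=0$, and through $p'\cdot Ap=p'\cdot Ap''>0$ otherwise.

A set of at most three species within one group has a unique candidate. Networks whose groups have at most three species are therefore nondegenerate.

Along a schedule, consider the highest group having a species at the top. By Lemma 5, it is constant just after any time. By continuity of $y$, it is no higher just before that time. Hence it never moves down, and the schedule splits into at most $d$ intervals on each of which $\dot\theta$ is supported in one group $\Gamma$.

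On such an interval, $(A\dot\theta)_i$ has a fixed nonzero sign for each $i\notin\Gamma$, so $y_i$ is monotone. Replacing $y_i$ by zero raises the cost by at most one. Up to an error $O(1)$, it thus suffices to study schedules in which all species outside one group $\Gamma$ stay on the floor.

### 2. Groups of at most four species

Let $\bar\beta=\limsup\beta_c$. To prove Theorem 2(ii), we show that each such schedule has $I\ge\bar\beta\tau-O(1)$. By Proposition 3, $\bar\beta\le\|Ap\|_1$ for every rest point $p$. This settles the case $|\Gamma|=1$.

A strongly connected tournament on four vertices has exactly two cyclic triangles, and they share an edge. For $|\Gamma|=3$ or $4$, call a species *key* if it belongs to every cyclic triangle of $\Gamma$.

**Intervals on which no key species is on the floor.** Let $v$ be the increment of $\theta$ over such an interval, of length $t$. Then $|(Av)_i|\le1$ for each key species. Let $p,p'$ be the equilibria of the cyclic triangles, omitting $p'$ if $|\Gamma|=3$.

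Choose $\alpha,\alpha'\ge0$ so that $v-\alpha p-\alpha'p'$ is supported on two key species. The corresponding $2\times2$ block of $A$ is invertible, so this remainder is $O(1)$. In particular, $\alpha+\alpha'=t+O(1)$.

The vectors $Ap$ and $Ap'$ never have opposite signs in a coordinate. Inside $\Gamma$ one of them vanishes, and outside $\Gamma$ the order of the groups fixes the sign. By (10), the cost on the interval is at least
$$\|Av\|_1-d=\alpha\|Ap\|_1+\alpha'\|Ap'\|_1-O(1)\ge\bar\beta t-O(1).$$

**The remaining interval.** Let $s_1$ and $s_2$ be the first and last times at which a key species is on the floor. Continue the schedule from $s_2$ by holding on the floor every species that is there or arrives there.

The species off the floor contain no cyclic triangle, so they form a hierarchy. The resident can be replaced only by a higher species. After a time $1/\min_{i\neq j}|A_{ij}|$ without replacement, all other species are on the floor. Thus a vertex $e_j$ is reached in time $O(1)$.

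Time reversal maps schedules for $A$ to schedules for $-A$. The same construction therefore leads from some vertex to $y(s_1)$ in time $O(1)$.

If $i$ beats $j$, releasing $i$ alone leads from $e_j$ to $e_i$. Since $\Gamma$ is strongly connected, the piece on $[s_1,s_2]$ extends to a closed schedule through a vertex, with extra time and cost $O(1)$. By Lemma 8, the piece costs at least $\bar\beta(s_2-s_1)-O(1)$.

Adding the estimates gives $\beta_*\ge\bar\beta$. Together with Theorem 2(i), this proves Theorem 2(ii). ∎

### 3. The closed formula

Let $\beta$ be the right side of (11). Each candidate is the cost rate of a constant or periodic schedule, so $\beta_*\le\beta$. We prove that $I\ge\beta\tau-O(1)$. Only the case $|\Gamma|=3$ needs an argument.

Label $\Gamma$ cyclically, with $a_j=A_{j+1,j}>0$, and apply Lemma 5 in both directions of time. If all three species are at the top at some time, they remain there throughout, and $I=\tau\|Ap^\Gamma\|_1$. Otherwise the species are resident one at a time in cyclic order, and the switching times are isolated.

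Consider a complete residence of $j$ of length $t$, and put $\sigma=a_{j-1}a_jt$. Call $1-y_i$ the *depth* of species $i$. The successor starts at depth $\zeta$ and the predecessor ends at depth $\zeta'$, where
$$\zeta=\min(1,\sigma/a_{j-1}),\qquad\zeta'=\min(1,\sigma/a_j).$$
The residence costs $c_jt-\zeta-\zeta'$. Number the residences consecutively by $\nu$, extending $a_\nu$ periodically. The depth of the third species at the end of residence $\nu$ is
$$\zeta_\nu=\min(1,\sigma_\nu/a_\nu)=\min(1,\sigma_{\nu+1}/a_\nu).\tag{D1}$$

**Decomposition into loops.** If $\zeta_{\nu+3}=\zeta_\nu$, the three intervening residences form a closed schedule, which we call a *loop*. Removing them preserves (D1). Remove loops until none is left.

In the remaining sequence, $\zeta_{\nu+3}-\zeta_\nu$ and $\zeta_{\nu+4}-\zeta_{\nu+1}$ are nonzero, and both have the sign of $\sigma_{\nu+4}-\sigma_{\nu+1}$. Thus all these differences have the same sign.

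Suppose that seven residences, numbered $1,\dots,7$, remain. Then either $\zeta_1,\zeta_2,\zeta_3<1$ or $\zeta_4,\zeta_5,\zeta_6<1$. By (D1), the first case gives $\sigma_1=\sigma_4$ and $\zeta_1=\zeta_4$. The second gives $\sigma_4=\sigma_7$ and $\zeta_3=\zeta_6$. Both are contradictions.

At most six complete and two incomplete residences are therefore left over. Each costs at least $c_jt-2$. Define the *excess* of a loop as its cost minus $\beta$ times its duration. We obtain
$$I-\beta\tau\ge\sum_{\rm loops}\text{excess}+\sum_{\rm leftovers}(c_j-\beta)t-16.\tag{D2}$$

**Classification of loops.** By (D1), a loop satisfies $\min(\sigma_i,|A_{ij}|)=\min(\sigma_j,|A_{ij}|)$ for each pair in $\Gamma$. Relabel the species so that
$$b_1=|A_{23}|\le b_2=|A_{13}|\le b_3=|A_{12}|.$$
According to the size of $\sigma_1$, the loop belongs to one of three families:

1. $\sigma_1=\sigma_2=\sigma_3\le b_2$;
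2. $b_2\le\sigma_1=\sigma_2\le b_3$ and $\sigma_3\ge b_2$;
3. $\sigma_1,\sigma_2\ge b_3$ and $\sigma_3\ge b_2$.

In the first family, the durations are proportional to $p^\Gamma$. By (10), the cost rate is at least $\|Ap^\Gamma\|_1\ge\beta$.

On each of the other two families, the excess is affine in $\sigma$. In the unbounded directions, it increases by $c_j-\beta\ge0$ per unit of added residence time. The only vertices of these families are $(b_2,b_2,b_2)$, which lies in the first family, and $(b_3,b_3,b_2)$, which is the rotation.

Every excess is therefore nonnegative, and (D2) gives $\beta_*=\beta$. Theorem 2(ii) now yields (11).

### 4. Convergence of the optimally controlled process

Run the optimal stationary control for all real times. By Lemma 7, every subsequential limit is a stationary random schedule with $\mathbb EI\le\beta\tau$ on each interval of length $\tau$.

The resident group is monotone and stationary, hence constant. The same holds for the heights of the species outside it, which must then be zero by (9).

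Suppose that a rotation is strictly cheapest, and fix $\epsilon>0$. Call a time *bad* unless it belongs to a residence of a species $j$ of that group whose length is within $\epsilon$ of $t_j$. All $c_j$, all mixture costs and all other rotation costs exceed $\beta$. By the classification above, the excess per unit time of any loop containing a bad time is bounded below by a positive constant. Hence (D2), together with the cases of a constant resident and a triple tie, gives
$$I-\beta\tau\ge c_\epsilon\,|\{\text{bad times in }[0,\tau]\}|-16$$
for some $c_\epsilon>0$.

Take expectations and let $\tau\to\infty$. By stationarity, a given time is bad with probability zero. As $\epsilon$ is arbitrary, every residence has length exactly $t_j$. The schedule is therefore the rotation, and stationarity makes its phase uniform.

If a single resident $j$ is strictly cheapest, every loop has excess per unit time bounded away from zero. The same argument applies, with a time called bad when $j$ is not the sole resident. Then $\dot\theta=e_j$ at all times, and stationarity gives $y=e_j$. This completes the proof of Theorem 4. ∎

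## APPENDIX E: PREVIOUS STUDIES

The cost (1), its path-measure interpretation and the two-species critical rate are taken from Horiguchi and Kobayashi [1]. For the KL cost, the optimal stationary process is the chain conditioned never to be absorbed, which goes back to Darroch and Seneta [6]. The two-allele decay rate was studied in the diffusion limit by Kimura [7]. Chazottes, Collet and Méléard [8] obtained large-population spectral limits for one-dimensional birth–death processes. The symmetry used in Sec. II C is a form of the known symmetry of conditioned Moran paths [9], and $\Phi$ is the marginal perspective function of [10].

For nondegenerate small noise, Kifer [11] expressed limits of principal Dirichlet eigenvalues through the expansion at hyperbolic invariant sets, and Eizenberg and Kifer [12] treated invariant boundaries. The minimum over residents in Theorem 1 has the same form. Here, however, the noise is discrete and degenerates at the boundary, contracting directions also carry a cost, and the problem is nonlinear for general $f$. The rotation term in (11) is not the price of any single equilibrium.

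Extinction in uncontrolled conservative Lotka–Volterra networks was analyzed in [3,13]. Piecewise linear limits of logarithmic population sizes, obtained by branching approximations, are due to Durrett and Mayberry [14] and to Champagnat, Méléard and Tran [15]. The latter found cycles in a model with mutation and gene transfer. These limits describe typical trajectories, whereas in our problem the times at which rare species are released are optimized.

The free motion in Lemma 5 is continuous-time fictitious play. Its relation to replicator dynamics is developed in [16], and its uniqueness in generic zero-sum games is studied in [17]. Bakhtin, Chen and Pajor-Gyulai [18] showed that long stays near saddles produce polynomially rare events in planar heteroclinic networks. This is the closest analogue we know of holding a species on the floor. Lemma 7 follows the weak convergence method of Dupuis and Ellis [19].

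To our knowledge, the multispecies prices (8) and (11), the median rule, and the optimality of rotation have not been obtained before.
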